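\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}_p(x_0,\epsilon)}

\title{A Double-Counting Proof of the CROWN Bounds\\ for General Activation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many robustness certificates for neural networks rest on the CROWN theorem of Zhang, Weng, Chen, Hsieh and Daniel, which places each output of a network between two explicit affine functions of the input. The theorem is usually proved by carrying a bound backward through the layers, or by dualizing a relaxed optimization problem. We give a proof that needs neither construction. It evaluates one sum over the edges of the network in two ways, by receiving neuron and by sending neuron, and the hidden neurons cancel when the results are compared. The proof gives the original formulas for every depth, activation function and choice of bounding lines. It does not depend on an ordering of the neurons, and the same cancellation works in networks with feedback.
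\end{abstract}

\section{Introduction}\label{sec:intro}

A small change to the input of a neural network can change its prediction~\cite{szegedy}, and deciding exactly whether this can happen is NP-complete for ReLU networks~\cite{katz}. Practical certification therefore works with bounds on the outputs. Zhang et al.~\cite[Theorem~3.2]{crown} showed that if each activation lies between two lines on its range of inputs, then each output lies between two affine functions with explicit coefficients. Their method, CROWN, remains the basis of current verifiers~\cite{tutorial}.

The coefficients are computed in a backward pass, and the standard proof follows that pass, establishing a new bound at every layer. We observe that the proof need not follow the computation. The equations that define the coefficients can all be used at once. This paper contributes the following:
\begin{itemize}
\item We prove the CROWN theorem in full (Theorem~\ref{thm:main}) by evaluating a single sum twice. There is no induction, intermediate bound or optimization problem, and no earlier result is used.
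\item We show that the argument needs no layers at all (Proposition~\ref{prop:graph}), and apply it to a network on which backward substitution never terminates.
\end{itemize}

\section{Background and Related Work}\label{sec:related}

The proof in~\cite[Appendix~A]{crown} extends the derivation of Fast-Lin~\cite{fastlin} and proceeds by \emph{back-substitution}, as does DeepPoly~\cite{deeppoly}. It relaxes the last hidden layer, collects terms into new weights and biases, recognizes a network with one layer fewer, and repeats. Later accounts shorten this with matrix notation~\cite{frown} or express it as a loop invariant on an acyclic graph~\cite{lirpa}. The most compact versions we know, such as \cite[Section~III-B]{tutorial} and \cite[Appendix~J.2]{distributed}, still build a chain of affine bounds, each valid because the previous one is.

A second route is \emph{duality}, developed by Wong and Kolter~\cite{wong} and Dvijotham et al.~\cite{dvijotham}. Salman et al.~\cite[Section~4]{salman} relax the network to a convex program, form a Lagrangian with three families of multipliers, and recover CROWN from a greedy choice of these multipliers. El Ghaoui et al.~\cite[Sections~3 and~4.5]{implicit} write a whole network as one implicit equation and obtain bounds by relaxing its affine coupling constraint. We borrow their description of a network in Section~\ref{sec:graph}. Table~\ref{tab:compare} lists what each proof has to set up.

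\begin{table}[ht]
\centering\small
\caption{What each proof of the CROWN bounds uses beyond the statement of the theorem.}
\label{tab:compare}
\begin{tabular}{l|ccl}
\hline
Proof & Induction & Optimization & Auxiliary objects\\
\hline
Original~\cite{crown} & yes & no & new weights, biases and a bound per layer\\
Invariant form~\cite{lirpa,tutorial,distributed} & yes & no & a running affine bound\\
Duality~\cite{wong,salman} & no & yes & relaxed program, multipliers, Lagrangian\\
This paper & no & no & one sum\\
\hline
\end{tabular}
\end{table}

These proofs and ours rely on the same inequality at each neuron, which the formulas of~\cite{crown} prescribe. They differ in how the inequalities are combined. The weights in our sum are the CROWN coefficients, which the dual approach already identifies as multipliers, so our argument can be read as a direct check of that dual certificate. Summing over the edges of a network and regrouping by nodes is also an old device, familiar from Tellegen's theorem for circuits~\cite{tellegen}. What we add is the observation that this regrouping is the entire proof. The earlier proofs are elementary too, and our gain is the removal of the constructions in Table~\ref{tab:compare}.

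\section{Double counting: a direct route to the CROWN bounds}\label{sec:theory}

\paragraph{Overview of our results.}
Section~\ref{sec:framework} states the theorem and its closed-form corollary and explains the idea of the proof. Section~\ref{sec:case} shows the cancellation on a small network, and Section~\ref{sec:graph} drops the layered structure. Complete proofs are in the appendices.

\subsection{General framework}\label{sec:framework}

\paragraph{Notations.}
Write $[n]=\{1,\dots,n\}$, and let $\odot$ be the entrywise product. An $m$-layer network has weights $W^{(k)}\in\R^{n_k\times n_{k-1}}$, biases $b^{(k)}\in\R^{n_k}$ and an arbitrary activation $\sigma:\R\to\R$, applied entrywise. Starting from $\Phi_0(x)=x$, it computes
\[
y^{(k)}=W^{(k)}\Phi_{k-1}(x)+b^{(k)}\quad(k\in[m]),\qquad
\Phi_k(x)=\sigma(y^{(k)})\quad(k\in[m-1]),
\]
and returns $f(x)=y^{(m)}$. We fix an output $j\in[n_m]$, with unit vector $e_j$, and omit $j$ from the coefficients. Thus our row $\Lambda^{(k)}$ and column $\Delta^{(k)}$ are $\Lambda^{(k)}_{j,:}$ and $\Delta^{(k)}_{:,j}$ in~\cite{crown}, and similarly for the other symbols.

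\paragraph{Input perturbation and pre-activation bounds.}
The input ranges over $\Ball=\{x:\|x-x_0\|_p\le\epsilon\}$, where $1\le p\le\infty$. As in~\cite{crown}, each hidden neuron comes with an interval $[l^{(k)}_i,u^{(k)}_i]$ that contains $y^{(k)}_i$ for every such input.

\begin{definition}[Bounding lines]\label{def:lines}
For $k\in[m-1]$ and $i\in[n_k]$, the real pairs $(\alpha^{(k)}_{L,i},\beta^{(k)}_{L,i})$ and $(\alpha^{(k)}_{U,i},\beta^{(k)}_{U,i})$ are a lower and an upper line for neuron $i$ of layer $k$ if
\[
\alpha^{(k)}_{L,i}\bigl(y+\beta^{(k)}_{L,i}\bigr)\le\sigma(y)\le
\alpha^{(k)}_{U,i}\bigl(y+\beta^{(k)}_{U,i}\bigr)
\qquad\text{for all }y\in[l^{(k)}_i,u^{(k)}_i].
\]
\end{definition}

Zhang et al.\ take the slopes to be nonnegative and remark that this is inessential. We allow either sign.

\begin{theorem}[Explicit output bounds; Theorem 3.2 of Zhang et al.]\label{thm:main}
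Suppose every hidden neuron has a lower and an upper line. Then $f^L_j(x)\le f_j(x)\le f^U_j(x)$ for all $x\in\Ball$, where
\[
f^U_j(x)=\Lambda^{(0)}x+\sum_{k=1}^m\Lambda^{(k)}\bigl(b^{(k)}+\Delta^{(k)}\bigr),\qquad
f^L_j(x)=\Omega^{(0)}x+\sum_{k=1}^m\Omega^{(k)}\bigl(b^{(k)}+\Theta^{(k)}\bigr).
\]
Here $\Lambda^{(m)}=\Omega^{(m)}=e_j^\top$, $\Delta^{(m)}=\Theta^{(m)}=0$, and for $k\in[m]$,
\begin{equation}\label{eq:coef}
\Lambda^{(k-1)}=(\Lambda^{(k)}W^{(k)})\odot\lambda^{(k-1)},\qquad
\Omega^{(k-1)}=(\Omega^{(k)}W^{(k)})\odot\omega^{(k-1)}.
\end{equation}
The rows $\lambda^{(0)}$ and $\omega^{(0)}$ consist of ones, and for $k\in[m-1]$ and $i\in[n_k]$,
\begin{align}
(\lambda^{(k)}_i,\Delta^{(k)}_i)&=
\begin{cases}
(\alpha^{(k)}_{U,i},\beta^{(k)}_{U,i})&\text{if }(\Lambda^{(k+1)}W^{(k+1)})_i\ge0,\\
(\alpha^{(k)}_{L,i},\beta^{(k)}_{L,i})&\text{otherwise},
\end{cases}\label{eq:ruleU}\\
(\omega^{(k)}_i,\Theta^{(k)}_i)&=
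\begin{cases}
(\alpha^{(k)}_{L,i},\beta^{(k)}_{L,i})&\text{if }(\Omega^{(k+1)}W^{(k+1)})_i\ge0,\\
(\alpha^{(k)}_{U,i},\beta^{(k)}_{U,i})&\text{otherwise}.
\end{cases}\label{eq:ruleL}
\end{align}
\end{theorem}

The idea is to attach to every edge of the network the number
\[
(\text{coefficient $\Lambda$ of the receiver})\times(\text{weight of the edge})\times(\text{value of the sender}),
\]
and to add these numbers. Grouped by receiver, the sum is an affine function of the pre-activations. Grouped by sender, it is at most another such function. Every hidden pre-activation has the same coefficient in both, so only the input and the output survive the comparison. Appendix~\ref{app:main} gives the proof.

\paragraph{Global bounds.}
A robustness certificate needs bounds that do not depend on $x$. They follow from H\"older's inequality, as in~\cite{crown}; see Appendix~\ref{app:cor}.

\begin{corollary}[Closed-form bounds; Corollary 3.3 of Zhang et al.]\label{cor:global}
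Let $1/p+1/q=1$. In the setting of Theorem~\ref{thm:main}, every $x\in\Ball$ satisfies
\[
f^L_j(x_0)-\epsilon\|\Omega^{(0)}\|_q\ \le\ f_j(x)\ \le\ f^U_j(x_0)+\epsilon\|\Lambda^{(0)}\|_q .
\]
\end{corollary}

\subsection{Case study: a three-layer ReLU network}\label{sec:case}

Let $\sigma(y)=\max(y,0)$ and $x\in[-1,1]$, and put $y^{(1)}=x$, $y^{(2)}=1-2\sigma(y^{(1)})$ and $f(x)=\sigma(y^{(2)})$. Both hidden pre-activations lie in $[-1,1]$, where
\begin{equation}\label{eq:relu}
y\le\sigma(y)\le\tfrac12(y+1).
\end{equation}
The coefficients are $(\Lambda^{(0)},\dots,\Lambda^{(3)})=(-1,-1,\tfrac12,1)$, and the two groupings read
\[
\underbrace{-y^{(1)}+\tfrac12(y^{(2)}-1)+f(x)}_{\text{by receiver}}
=\underbrace{-x-\sigma(y^{(1)})+\sigma(y^{(2)})}_{\text{by sender}}
\le -x-y^{(1)}+\tfrac12(y^{(2)}+1).
\]
Cancelling $y^{(1)}$ and $y^{(2)}$ leaves the CROWN bound $f(x)\le1-x$.

\subsection{Extension to networks without layers}\label{sec:graph}

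In a layered network, performing the cancellation one layer at a time would recreate the intermediate bounds of back-substitution. The cancellation itself needs no such order. Following~\cite{implicit}, describe $N$ neurons with arbitrary connections by
\begin{equation}\label{eq:implicit}
y=Wz+Bx+b,\qquad z=\sigma(y),\qquad W\in\R^{N\times N},
\end{equation}
and let the output be $cz$ for a row vector $c$.

\begin{proposition}[Arbitrary connections]\label{prop:graph}
Give each neuron $i$ a lower and an upper line on an interval $[l_i,u_i]$. Suppose that a row vector $\Lambda$ satisfies $\Lambda=(c+\Lambda W)\odot\lambda$, where $(\lambda_i,\Delta_i)$ is the upper line if $(c+\Lambda W)_i\ge0$ and the lower line otherwise. Then every solution of~\eqref{eq:implicit} with $l\le y\le u$ satisfies
\[
cz\le\Lambda(Bx+b+\Delta).
\]
\end{proposition}

The proof is in Appendix~\ref{app:graph}. For an acyclic network, one backward pass finds $\Lambda$. When there are cycles, its existence is a hypothesis.

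For example, consider the ReLU neuron $z=\sigma(x-3z)$ with $x\in[-1,4]$ and $c=1$. The unique solution is $z=\max(x,0)/4$, so $y\in[-1,1]$ and the lines~\eqref{eq:relu} apply. Back-substitution with these lines gives $z$ the successive coefficients $1,-\frac32,\frac92,-\frac{27}4,\dots$ and never eliminates it. Proposition~\ref{prop:graph} applies with $\Lambda=\frac15$, since $c+\Lambda W=\frac25\ge0$ and $\lambda=\frac12$. It gives $z\le(x+1)/5$, with equality at both ends of the input interval.

\section{Conclusion}

The CROWN bounds follow from grouping one sum over the edges of a network in two ways. The network equations evaluate the first grouping, the bounding lines estimate the second, and the coefficients are exactly those for which the hidden neurons cancel. The backward pass is needed only to compute these coefficients.

\begin{thebibliography}{99}\small

\bibitem{szegedy} C.~Szegedy, W.~Zaremba, I.~Sutskever, J.~Bruna, D.~Erhan, I.~Goodfellow, and R.~Fergus, ``Intriguing properties of neural networks,'' \emph{ICLR}, 2014.

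\bibitem{katz} G.~Katz, C.~Barrett, D.~L. Dill, K.~Julian, and M.~J. Kochenderfer, ``Reluplex: An efficient SMT solver for verifying deep neural networks,'' \emph{CAV}, 2017.

\bibitem{crown} H.~Zhang, T.-W. Weng, P.-Y. Chen, C.-J. Hsieh, and L.~Daniel, ``Efficient neural network robustness certification with general activation functions,'' \emph{NeurIPS}, 2018. arXiv:1811.00866.

\bibitem{tutorial} H.~Li, X.~Zhong, H.~Cheng, B.~Hu, and H.~Zhang, ``Bridging control with neural network verifier alpha-beta-CROWN: A tutorial,'' arXiv:2605.26577, 2026.

\bibitem{fastlin} T.-W. Weng et al., ``Towards fast computation of certified robustness for ReLU networks,'' \emph{ICML}, 2018.

\bibitem{deeppoly} G.~Singh, T.~Gehr, M.~P\"uschel, and M.~Vechev, ``An abstract domain for certifying neural networks,'' \emph{POPL}, 2019.

\bibitem{frown} Z.~Lyu, C.-Y. Ko, Z.~Kong, N.~Wong, D.~Lin, and L.~Daniel, ``Fastened CROWN: Tightened neural network robustness certificates,'' \emph{AAAI}, 2020. arXiv:1912.00574.

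\bibitem{lirpa} K.~Xu et al., ``Automatic perturbation analysis for scalable certified robustness and beyond,'' \emph{NeurIPS}, 2020. arXiv:2002.12920.

\bibitem{distributed} L.~Huang et al., ``Scaling neural network verification with distributed $\alpha\beta$-CROWN,'' arXiv:2612.06067, 2026.

\bibitem{wong} E.~Wong and J.~Z. Kolter, ``Provable defenses against adversarial examples via the convex outer adversarial polytope,'' \emph{ICML}, 2018.

\bibitem{dvijotham} K.~Dvijotham, R.~Stanforth, S.~Gowal, T.~Mann, and P.~Kohli, ``A dual approach to scalable verification of deep networks,'' \emph{UAI}, 2018. arXiv:1803.06567.

\bibitem{salman} H.~Salman, G.~Yang, H.~Zhang, C.-J. Hsieh, and P.~Zhang, ``A convex relaxation barrier to tight robustness verification of neural networks,'' \emph{NeurIPS}, 2019. arXiv:1902.08722.

\bibitem{implicit} L.~El~Ghaoui, F.~Gu, B.~Travacca, A.~Askari, and A.~Y. Tsai, ``Implicit deep learning,'' arXiv:1908.06315, 2019.

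\bibitem{tellegen} B.~D.~H. Tellegen, ``A general network theorem, with applications,'' \emph{Philips Research Reports}, vol.~7, pp.~259--269, 1952.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $x\in\Ball$.

\paragraph{Upper bound.}
Consider
\[
S=\sum_{k=1}^m\Lambda^{(k)}\,W^{(k)}\,\Phi_{k-1}(x).
\]
Multiplying the last two factors first gives
\begin{equation}\label{eq:receiver}
S=\sum_{k=1}^m\Lambda^{(k)}\bigl(y^{(k)}-b^{(k)}\bigr).
\end{equation}
Now multiply the first two factors first. The input contributes $\Lambda^{(1)}W^{(1)}x=\Lambda^{(0)}x$, and neuron $i$ of hidden layer $k$ contributes $t\,\sigma(y^{(k)}_i)$, where $t=(\Lambda^{(k+1)}W^{(k+1)})_i$. Rule~\eqref{eq:ruleU} selects the upper line if $t\ge0$ and the lower line if $t<0$, so this contribution is at most $t\lambda^{(k)}_i(y^{(k)}_i+\Delta^{(k)}_i)$. Since $t\lambda^{(k)}_i=\Lambda^{(k)}_i$ by~\eqref{eq:coef},
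\begin{equation}\label{eq:sender}
S\le\Lambda^{(0)}x+\sum_{k=1}^{m-1}\Lambda^{(k)}\bigl(y^{(k)}+\Delta^{(k)}\bigr).
\end{equation}
The terms $\Lambda^{(k)}y^{(k)}$ with $k<m$ cancel between \eqref{eq:receiver} and~\eqref{eq:sender}. As $\Lambda^{(m)}y^{(m)}=f_j(x)$ and $\Delta^{(m)}=0$, what remains is $f_j(x)\le f^U_j(x)$.

\paragraph{Lower bound.}
Replace $\Lambda,\lambda,\Delta$ by $\Omega,\omega,\Theta$. For each sign of $t$, rule~\eqref{eq:ruleL} selects the opposite line. This reverses~\eqref{eq:sender} and gives $f_j(x)\ge f^L_j(x)$. \qed

\section{Proof of Corollary~\ref{cor:global}}\label{app:cor}

For $x\in\Ball$, H\"older's inequality gives
\begin{align*}
f^U_j(x)-f^U_j(x_0)&=\Lambda^{(0)}(x-x_0)\le\epsilon\|\Lambda^{(0)}\|_q,\\
f^L_j(x)-f^L_j(x_0)&=\Omega^{(0)}(x-x_0)\ge-\epsilon\|\Omega^{(0)}\|_q.
\end{align*}
Combine these with Theorem~\ref{thm:main}. \qed

\section{Proof of Proposition~\ref{prop:graph}}\label{app:graph}

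The choice of lines gives $(c+\Lambda W)_i\,z_i\le(c+\Lambda W)_i\,\lambda_i(y_i+\Delta_i)=\Lambda_i(y_i+\Delta_i)$ for each $i$. Summing over $i$ and using~\eqref{eq:implicit},
\[
cz+(\Lambda W)z\ \le\ \Lambda(y+\Delta)\ =\ \Lambda(Wz)+\Lambda(Bx+b+\Delta).
\]
The edge sum $\Lambda Wz$ cancels. \qed

\end{document}
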